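# How Many States Does LICORS Find? Spurious Predictive States Form a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Light-cone reconstruction of states (LICORS) merges clusters of past light cones whenever a two-sample test fails to tell their futures apart. In simulations it reports more predictive states than there are. We determine how many, for Kolmogorov–Smirnov tests. Suppose that $K$ clusters are tested at a level $\alpha\to0$, and that $\log K/(2\log(1/\alpha))$ tends to a positive non-integer $s$. Then each true state splits into a deterministic number of estimated states, which runs through $1,3,7,15,29,53,\dots$ as $s$ passes the integers. These are the partial sums of the overpartition numbers. The estimated states arrange themselves on a lattice in function space, the integer span of the dyadic tent functions. The proof rests on a new rounding theorem for this lattice. It follows that the threshold for exact recovery is $\alpha=K^{-1/2}$, and that at any fixed level the number of states grows like $\exp(\Theta(\sqrt{\log K}))$.

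## 1 Introduction

Predictive states summarize a spatio-temporal field by grouping together the local pasts which give the same forecast. Their number is a natural measure of how complex the field is. It therefore matters how much of an estimated state count comes from the system, and how much from the estimator.

The LICORS method of Goerg and Shalizi (2012) estimates the states in two stages. It first divides the observed past light cones into many small clusters. It then merges those clusters whose futures are not significantly different. On a simulated field with 7 states, Goerg and Shalizi found 10 to 30 states with pre-clustering and 30 to 90 without. They traced the surplus to the test level chosen by cross-validation. Their consistency theorem concerns levels so small that no test errs, and so does not describe the surplus.

We ask what the merging stage does when tests do err. How many states does it make out of one, and what are they?

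Counting false rejections does not answer this. A cluster starts a new state only if it is rejected against *every* existing state, so each spurious state suppresses later ones. The algorithm is really building a packing in a space of distribution functions, in which the most probable fluctuations tend to be placed first. We show that this packing problem can be solved exactly, and that the solution is a lattice. This gives the number, shapes and sizes of the spurious states.

Section 2 describes the merging rule. Section 3 solves the packing problem. Section 4 derives the number of estimated states, first for shrinking and then for fixed test levels. Section 5 draws the consequences for choosing the level, and Section 6 discusses related work and what remains open. All proofs are in the Supplementary Material.

## 2 Merging Light Cones into States

### 2.1 Setting and Notation; Founders

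We work with real-valued fields and future horizon zero, so that a future light cone is a single number. This is the case in which LICORS uses the Kolmogorov–Smirnov test. The past light cones have been divided into $K$ clusters. Cluster $i$ supplies $n$ future values, with empirical distribution function $\widehat F_i$. Throughout, $\|\cdot\|$ is the supremum norm.

The test at level $\alpha$ rejects equality of clusters $i$ and $j$ when $\sqrt n\,\|\widehat F_i-\widehat F_j\|>r$. Here $r=r(\alpha)$ is Smirnov's critical value, defined by
$$
2\sum_{l\ge1}(-1)^{l-1}e^{-l^2r^2}=\alpha . \tag{1}
$$
As $\alpha\to0$, we have $r^2=\log(2/\alpha)+o(1)$.

**Definition 2.1 (Merging rule).** Take the clusters in order. The first is the *founder* of the first state. Each later cluster is tested against the founders of the existing states, in order of creation. It joins the first state whose test does not reject. If all tests reject, it founds a new state. We write $\widehat m$ for the final number of states.

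This is the partition computed by Algorithm 1 of Goerg and Shalizi (2012), with merging on non-rejection as their text prescribes. Their main text can also be read as testing each cluster against the pooled sample of a state. We call this the *pooled variant*. Our results concern Definition 2.1, except for one lower bound which covers both.

### 2.2 Fluctuations

Suppose that cluster $i$ belongs to a predictive state with continuous distribution function $F$. Apply $F$ to its sample, and let $U_i$ be the empirical distribution function of the resulting uniform variables. The *fluctuation* of the cluster is
$$
Y_i(t)=\frac{\sqrt n}{r}\,\bigl(U_i(t)-t\bigr),\qquad 0\le t\le1 .
$$
Two clusters from the same state are declared different exactly when $\|Y_i-Y_j\|>1$. Within a true state, the founders are therefore more than one unit apart, and every cluster is within one unit of a founder.

## 3 The Geometry of Spurious States

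### 3.1 Energy and the Tent Lattice

Let $\mathcal H$ be the space of absolutely continuous functions $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $f'\in L^2$.

**Definition 3.1 (Energy).** The energy of $f\in\mathcal H$ is $I(f)=\frac14\int_0^1f'(t)^2\,dt$. We write $\mathcal S_u=\{f\in\mathcal H: I(f)\le u\}$.

The sets $\mathcal S_u$ are compact in the supremum norm. For large $r$, the probability that a fluctuation falls near $f$ is roughly $e^{-2r^2I(f)}$, so shapes of low energy turn up first. This suggests that each new founder has the least energy compatible with being one unit away from all earlier founders. Section 4 justifies the suggestion. Here we work out where it leads.

Let $T(t)=\min(2t,2-2t)$. For a dyadic interval $J=[l2^{-j},(l+1)2^{-j}]\subset[0,1]$, let $T_J(t)=T(2^jt-l)$ on $J$ and $T_J=0$ elsewhere. This is the Faber–Schauder tent of height one over $J$. The derivatives of the tents are multiples of the Haar functions. Hence every $f\in\mathcal H$ has an expansion
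$$
f=\sum_J b_JT_J,\qquad I(f)=\sum_J \frac{b_J^2}{|J|}. \tag{2}
$$
The coefficient of $T$ itself is $f(1/2)$.

**Definition 3.2 (Tent lattice).** $\Lambda$ is the set of finite integer combinations of the tents $T_J$. We write $\Lambda_u=\{g\in\Lambda:I(g)\le u\}$ and $V(u)=|\Lambda_u|$.

By (2), energies of lattice points are integers. Energy 0 belongs to the zero function, energy 1 to $\pm T$, and energy 2 to the four functions $\pm T_{[0,1/2]}$ and $\pm T_{[1/2,1]}$.

An *overpartition* of $k$ is a partition in which the first occurrence of each distinct part may be marked (Corteel and Lovejoy, 2004). Their numbers $\bar p(k)$, for $k=0,1,2,\dots$, are $1,2,4,8,14,24,40,\dots$.

**Lemma 3.3 (Separation and counting).** *Distinct points of $\Lambda$ are at distance at least 1. Exactly $\bar p(k)$ of them have energy $k$. Consequently*
$$
V(u)=\sum_{0\le k\le u}\bar p(k),\qquad \log V(u)\sim\pi\sqrt u\quad(u\to\infty).
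$$

### 3.2 Rounding Without Adding Energy

The next theorem is the main step of the paper.

**Theorem 3.4 (Rounding).** *For every $f\in\mathcal H$ there is a $g\in\Lambda$ with*
$$
\|f-g\|<1\qquad\text{and}\qquad I(g)\le I(f).
$$
*If $f\notin\Lambda$, then $g$ can be chosen with $I(g)<I(f)$.*

The obvious roundings do not achieve both requirements. Truncating the coefficients in (2) lowers the energy, but lets errors accumulate across scales. Correcting the errors from coarse to fine scales can raise the energy. Instead, we write $f$ as the difference of two randomly shifted curves, and count how often they cross the lines with integer slope and intercept. The expected count is exactly $I(f)$. Any such pair of curves can then be converted into a lattice point whose energy is at most the count.

**Corollary 3.5 (The greedy packing is the lattice).** *Starting from the empty set, repeatedly add a function of least energy among those in $\mathcal H$ at distance at least 1 from all functions already chosen. However ties are broken, this lists the points of $\Lambda$ in order of non-decreasing energy.*

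**Corollary 3.6 (Nets at every scale).** *For $u,\rho>0$, the set $\rho\Lambda_{u/\rho^2}$ is contained in $\mathcal S_u$. Its points are at least $\rho$ apart, and every $f\in\mathcal S_u$ is at distance less than $\rho$ from one of them.*

## 4 The Number of Estimated States

### 4.1 Assumptions

We let $K\to\infty$, with $n$ and $\alpha$ depending on $K$. "With high probability" means with probability tending to one.

**Assumption 4.1 (Independent samples from pure clusters).** There is a fixed number $m$ of predictive states, with fixed, distinct, continuous distribution functions. Each cluster belongs to one state, and the order of the clusters is not random. The $K$ samples are independent, and each consists of $n$ IID draws from the distribution of its state.

This is essentially the idealization under which Goerg and Shalizi analyze their tests, with equal sample sizes added. No cluster straddles two states, so every spurious state is due to sampling noise.

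**Assumption 4.2 (Well-populated states).** Each predictive state contains $K^{1-o(1)}$ clusters.

The results depend on $K$ and $\alpha$ through the single quantity
$$
s_K=\frac{\log K}{2r^2}, \tag{3}
$$
which is approximately the highest energy reached by $K$ fluctuations.

**Assumption 4.3 (Large clusters).** We have $\alpha\le1/2$, $\liminf s_K>0$, and $(\log K)^2/(r^2n)\to0$.

When $\alpha$ is a negative power of $K$, this asks that $n/\log K\to\infty$. When $\alpha$ is fixed, it asks that $n/(\log K)^2\to\infty$.

### 4.2 Shrinking Level: An Exact Count

**Theorem 4.4 (Number, shapes and sizes of the estimated states).** *Under Assumptions 4.1–4.3, suppose that $\alpha\to0$ and*
$$
\frac{\log K}{2\log(1/\alpha)}\longrightarrow s\in(0,\infty)\setminus\mathbb Z .
$$
*Then the following hold.*

1. *With high probability, no estimated state mixes true states, and each true state is split into exactly $V(s)$ estimated states. In particular,*
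$$
\mathbb P\Bigl(\widehat m=m\sum_{k=0}^{\lfloor s\rfloor}\bar p(k)\Bigr)\longrightarrow1 .
$$
2. *The estimated states within a true state can be labelled by the points $g\in\Lambda_s$ so that the fluctuation of the founder of state $g$ converges to $g$, uniformly and in probability.*
3. *State $g$ contains $K^{1-I(g)/s+o_P(1)}$ clusters.*

The limit does not depend on the predictive distributions. The first two spurious states deviate from the truth by a tent centered at the median. The next four deviate by tents centered at the quartiles.

### 4.3 Fixed Level: Growth Between Logarithms and Powers

**Theorem 4.5 (Growth of the state count).** *Under Assumptions 4.1–4.3, suppose that $s_K\to\infty$. Then for every $\varepsilon>0$, with high probability,*
$$
\Bigl(\frac\pi2-\varepsilon\Bigr)\sqrt{s_K}\;\le\;\log\widehat m\;\le\;(2\pi+\varepsilon)\sqrt{s_K}.
$$
*The lower bound also holds for the pooled variant.*

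At a fixed level, then, even a field with a single predictive state yields $\exp(\Theta(\sqrt{\log K}))$ estimated states. This exceeds every power of $\log K$, and is smaller than every positive power of $K$.

## 5 Choosing the Test Level

A union bound over all pairs of clusters, as in the consistency proof of Goerg and Shalizi (2012), asks for $\alpha=o(K^{-2})$. The merging rule needs much less.

**Corollary 5.1 (Threshold for exact recovery).** *Under Assumptions 4.1 and 4.2, let $\alpha=K^{-\gamma}$ with $\gamma>0$, and let $n/\log K\to\infty$. The probability that the merging rule returns the true partition tends to 1 if $\gamma>1/2$, and to 0 if $\gamma<1/2$.*

The exponent $1/2$ has a simple explanation. The critical value allows for both samples to fluctuate, but the first founder is a typical sample. A later cluster must therefore cover the whole distance alone, which has probability $\alpha^{2+o(1)}$.

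Below the threshold, Theorem 4.4 applies with $s=1/(2\gamma)$.

| Range of $\gamma$ | Estimated states per true state |
|---|---|
| $\gamma>1/2$ | 1 |
| $1/4<\gamma<1/2$ | 3 |
| $1/6<\gamma<1/4$ | 7 |
| $1/8<\gamma<1/6$ | 15 |
| $1/10<\gamma<1/8$ | 29 |
| $1/12<\gamma<1/10$ | 53 |

In each of these regimes, the spurious states hold a vanishing fraction of the clusters. A level may therefore classify almost every light cone correctly and still inflate the state count many times over. These statements are asymptotic. They do not give numerical predictions for the simulation of Goerg and Shalizi, whose samples are small and may overlap or straddle states.

## 6 Discussion

### 6.1 Related Work

Definition 2.1 is the leader algorithm of Hartigan (1975), applied to empirical distribution functions. Similar test-based rules drive ALERGIA (Carrasco and Oncina, 1994) and CSSR (Shalizi and Shalizi, 2004). The closest work on surplus states is that of Paulson and Griffin (2015). They construct worst-case inputs on which CSSR returns too many states, and prove that finding the fewest is NP-hard. Our question is about typical data. Later work on predictive states for continuous data uses mixture models (Goerg and Shalizi, 2013) or continuous state representations (Wieck-Sosa and Shalizi, 2026). We know of no earlier limit law for the number of states that a test-based rule produces.

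Our probabilistic tools are standard. That a large Gaussian sample fills out a ball of the Cameron–Martin space is classical (Goodman, 1988). Together with known entropy rates (Kolmogorov and Tikhomirov, 1959; Kuelbs and Li, 1993), this would give the order of growth in Theorem 4.5. Such estimates cannot give the exact count in Theorem 4.4, which needs the rounding theorem.

The rounding theorem also bears on entropy itself. Let $N(\varepsilon)$ be the supremum-norm covering number of $\{f\in\mathcal H:\int f'^2\le1\}$. Corollary 3.6 and Lemma 3.3 give
$$
\frac\pi4\le\liminf_{\varepsilon\to0}\varepsilon\log N(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon\log N(\varepsilon)\le\frac\pi2 .
$$
The small-ball argument of Kuelbs and Li gives the upper constant $\pi$.

Corollary 3.5 is reminiscent of the theorem of Conway and Sloane (1986) that greedily chosen binary codes are linear, though the proofs are unrelated. Our crossing count is a form of Crofton's formula, and rounding by a common random shift is a familiar device. The product identity behind Lemma 3.3 is known in the theory of overpartitions (Hirschhorn and Sellers, 2005). To our knowledge, Theorem 3.4 and Corollary 3.5 are new.

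### 6.2 Conclusion

The errors of the LICORS merging step are highly structured. As the level shrinks, the estimated states converge to the low-energy points of the tent lattice, and overpartitions count them. This locates the threshold for exact recovery and describes what is returned on the wrong side of it.

Two questions remain. At a fixed level we have determined $\log\widehat m$ only to within a factor of four. The lattice suggests the constant $\pi$, but small displacements of early founders may destroy the lattice order at high energies. For the pooled variant, whose centers move as they absorb clusters, we have proved only a lower bound.

---

# Supplementary Material

## A Proofs for the Lattice

### A.1 Separation and Counting

**Proof of Lemma 3.3.** Given two distinct lattice points, choose a longest interval $J$ on which their coefficients differ. Every other tent of the same or smaller width vanishes at the midpoint of $J$. The two functions therefore differ there by a non-zero integer.

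Let $\varphi(q)=\sum_{a\in\mathbb Z}q^{a^2}$. There are $2^j$ tents of energy $2^j$, so (2) gives
$$
\sum_{g\in\Lambda}q^{I(g)}=\prod_{j\ge0}\varphi\bigl(q^{2^j}\bigr)^{2^j}.
$$
Iterating the classical identity $\varphi(q)\varphi(-q)=\varphi(-q^2)^2$ gives
$$
\varphi(-q)\prod_{j<l}\varphi\bigl(q^{2^j}\bigr)^{2^j}=\varphi\bigl(-q^{2^l}\bigr)^{2^l},
$$
and the right side tends to 1 as a formal power series. By Gauss's product formula, the generating function is thus
$$
\frac1{\varphi(-q)}=\prod_{j\ge1}\frac{1+q^j}{1-q^j}=\sum_{k\ge0}\bar p(k)q^k .
$$
The growth of $V$ follows from $\bar p(k)\sim e^{\pi\sqrt k}/(8k)$ (Hardy and Ramanujan, 1918). ∎

### A.2 Crossing Integer Lines

An *integer line* is an affine function on $[0,1]$ with integer values at 0 and 1. Equivalently, it has integer slope and intercept. For a continuous function $G$ on $[0,1]$ and an affine function $\ell$, let $N(G,\ell)$ be the number of zeros of $G-\ell$.

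Call $G$ *regular* if, for every integer line $\ell$, the function $G-\ell$ has finitely many zeros, changes sign at each of them, and has none at a dyadic rational (including 0 and 1). For regular $G$, put
$$
\chi(G)=\sum_{\ell\text{ integer line}}\bigl\lfloor N(G,\ell)/2\bigr\rfloor .
$$
Adding an integer line to $G$ changes neither regularity nor $\chi$.

**Lemma A.1 (Halving).** *Let $G$ be regular with $G(0),G(1)\in(0,1)$, and let $\mu=\lfloor2G(1/2)\rfloor$. For $\sigma\in\{0,1\}$ and $\tau\in[0,1]$, define*
$$
G_L^\sigma(\tau)=G\Bigl(\frac\tau2\Bigr)+\frac{\sigma\tau}2,\qquad
G_R^\sigma(\tau)=G\Bigl(\frac{1+\tau}2\Bigr)+\frac{\sigma(1-\tau)}2 .
$$
*These four functions are regular, and*
$$
\chi(G)=\frac{\mu(\mu-1)}2+\sum_{\sigma=0}^1\bigl[\chi(G_L^\sigma)+\chi(G_R^\sigma)\bigr].
$$

*Proof.* Let $a,k$ be integers. With $t=\tau/2$,
$$
G_L^\sigma(\tau)-(a+k\tau)=G(t)-\bigl(a+(2k-\sigma)t\bigr).
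$$
As $(\sigma,a,k)$ varies, $a+(2k-\sigma)t$ runs through every integer line exactly once. Similarly, with $t=(1+\tau)/2$,
$$
G_R^\sigma(\tau)-\bigl(a+k(1-\tau)\bigr)=G(t)-\bigl(a+(2k-\sigma)(1-t)\bigr),
$$
and again every integer line occurs once. This proves regularity.

Write $N_L(\ell)$ and $N_R(\ell)$ for the numbers of zeros of $G-\ell$ in the two halves of $[0,1]$. We have shown that the sum over $\sigma$ equals $\sum_\ell(\lfloor N_L/2\rfloor+\lfloor N_R/2\rfloor)$. This falls short of $\chi(G)$ by the number of lines for which $N_L$ and $N_R$ are both odd.

Both are odd exactly when the sign of $G-\ell$ at $1/2$ is opposite to its signs at both endpoints. Let $a=\ell(0)$ and $b=\ell(1)$. Regularity implies $2G(1/2)\notin\mathbb Z$, so there are two cases:

- $a,b\ge1$ and $a+b\le\mu$. There are $\mu(\mu-1)/2$ such lines if $\mu\ge1$, and none otherwise.
- $a,b\le0$ and $a+b\ge\mu+1$. There are $(-\mu)(1-\mu)/2$ such lines if $\mu\le0$, and none otherwise.

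The total is $\mu(\mu-1)/2$ for every $\mu$. ∎

**Lemma A.2 (Two curves give a lattice point).** *Let $G,H$ be regular, with $\kappa=\chi(G)+\chi(H)<\infty$. Let $\lambda$ be the integer line with $\lambda(t)=\lfloor G(t)\rfloor-\lfloor H(t)\rfloor$ at $t=0$ and $t=1$. Then there is a $g\in\Lambda$ with*
$$
\|G-H-\lambda-g\|<1,\qquad I(g)\le\kappa .
$$
*If moreover the endpoint values of $G$ and $H$ lie in $(0,1)$ and $\lfloor2G(1/2)\rfloor+\lfloor2H(1/2)\rfloor=-1$, then we can take $I(g)\le\kappa-1$.*

*Proof.* We use induction on $\kappa$. After subtracting integer lines from $G$ and $H$, we may assume that their endpoint values lie in $(0,1)$, so that $\lambda=0$. Put $\mu=\lfloor2G(1/2)\rfloor$ and $\nu=\lfloor2H(1/2)\rfloor$.

Suppose that $\kappa=0$. Each curve meets each of the constant lines 0 and 1 an even number of times, and at most once. Hence $0<G,H<1$ throughout, and $g=0$ will do. Here $\mu,\nu\ge0$, so the last clause of the lemma does not arise.

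Now let $\kappa\ge1$. For $\sigma\in\{0,1\}$, set
$$
a_\sigma=\Bigl\lfloor G\bigl(\tfrac12\bigr)+\tfrac\sigma2\Bigr\rfloor-\Bigl\lfloor H\bigl(\tfrac12\bigr)+\tfrac\sigma2\Bigr\rfloor,
$$
$$
\kappa_L^\sigma=\chi(G_L^\sigma)+\chi(H_L^\sigma),\qquad \kappa_R^\sigma=\chi(G_R^\sigma)+\chi(H_R^\sigma),\qquad
Q_\sigma=a_\sigma^2+2\kappa_L^\sigma+2\kappa_R^\sigma .
$$
Since $\lfloor y\rfloor+\lfloor y+1/2\rfloor=\lfloor2y\rfloor$, we have $a_0+a_1=\mu-\nu$. Also $|a_0-a_1|\le1$. Therefore
$$
\frac{a_0^2+a_1^2}2\le\frac{(\mu-\nu)^2+1}4 .
$$
On the other hand,
$$
\frac{\mu(\mu-1)}2+\frac{\nu(\nu-1)}2=\frac{(\mu-\nu)^2+(\mu+\nu-1)^2-1}4 .
$$
Applying Lemma A.1 to both curves now gives
$$
\frac{Q_0+Q_1}2\le\kappa+\frac12-\frac{(\mu+\nu-1)^2}4 . \tag{4}
$$
The $Q_\sigma$ are integers. So some $\sigma$ has $Q_\sigma\le\kappa$, and if $\mu+\nu=-1$, some $\sigma$ has $Q_\sigma\le\kappa-1$. Fix such a $\sigma$.

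Both $\kappa_L^\sigma$ and $\kappa_R^\sigma$ are at most $\kappa/2<\kappa$. The induction hypothesis therefore applies to the pairs $(G_L^\sigma,H_L^\sigma)$ and $(G_R^\sigma,H_R^\sigma)$. Their integer lines are $a_\sigma\tau$ and $a_\sigma(1-\tau)$. We obtain $g_L,g_R\in\Lambda$, with $I(g_L)\le\kappa_L^\sigma$ and $I(g_R)\le\kappa_R^\sigma$, such that for all $\tau$,
$$
\bigl|(G-H)(\tfrac\tau2)-a_\sigma\tau-g_L(\tau)\bigr|<1,\qquad
\bigl|(G-H)(\tfrac{1+\tau}2)-a_\sigma(1-\tau)-g_R(\tau)\bigr|<1 .
$$
Extend $g_L$ and $g_R$ by zero outside $[0,1]$, and put
$$
g(t)=a_\sigma T(t)+g_L(2t)+g_R(2t-1).
$$
Then $g\in\Lambda$ and $\|G-H-g\|<1$. By (2), $I(g)=a_\sigma^2+2I(g_L)+2I(g_R)\le Q_\sigma$. ∎

**Lemma A.3 (Expected crossings).** *Let $h\in\mathcal H$. Let $\xi(t)=(1-t)\xi_0+t\xi_1$, where $\xi_0,\xi_1$ are independent and uniform on $(0,1)$. Then $h+\xi$ is almost surely regular, and $\mathbb E\,\chi(h+\xi)=\frac12\int_0^1h'^2$.*

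*Proof.* Fix a real slope $k$. Banach's indicatrix theorem (Banach, 1925), applied to the absolutely continuous function $h(t)-kt$, states that
$$
\int_{\mathbb R}N(h,a+kt)\,da=\int_0^1|h'(t)-k|\,dt .
$$
So $N(h,a+kt)$ is finite for almost every $a$. The values of $h(t)-kt$ at dyadic rationals and at local extrema form a countable set. Thus, for almost every $a$, all zeros are non-dyadic and are sign changes. By Fubini's theorem the same holds for almost every line. There are only countably many integer lines, so $h+\xi$ is almost surely regular.

For almost every $a$, the number $N(h,a+kt)$ is odd exactly when $a$ lies between $0$ and $-k$. Using $\int h'=0$, we get
$$
\int_{\mathbb R}\bigl\lfloor N(h,a+kt)/2\bigr\rfloor\,da
=\frac12\Bigl(\int_0^1|h'-k|\,dt-|k|\Bigr)
=\begin{cases}\int_0^1(h'-k)_+\,dt,&k\ge0,\\[2pt] \int_0^1(k-h')_+\,dt,&k<0.\end{cases}
$$
Integrating over $k$ gives $\frac12\int h'^2$.

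Finally, $N(h+\xi,\ell)=N(h,\ell-\xi)$. As $\ell$ runs over the integer lines and $(\xi_0,\xi_1)$ over the unit square, $\ell-\xi$ covers almost every line exactly once. The change of variables from the two endpoint values to intercept and slope has Jacobian one. So the double integral just computed is $\mathbb E\,\chi(h+\xi)$. ∎

### A.3 The Rounding Theorem

**Proof of Theorem 3.4.** Let
$$
c(f)=\inf\{I(g):g\in\Lambda,\ \|f-g\|<1\}.
$$
Take $G=\xi+f/2$ and $H=\xi-f/2$, with the same random line $\xi$ as in Lemma A.3. Then $G-H=f$, and all four endpoint values lie in $(0,1)$. By Lemma A.3, $\kappa=\chi(G)+\chi(H)$ has expectation
$$
2\cdot\frac12\int_0^1(f'/2)^2=I(f).
$$
By Lemma A.2, $c(f)\le\kappa$ almost surely. Hence $c(f)\le I(f)$. The infimum is attained, because energies of lattice points are integers.

Now let $f\notin\Lambda$. Some coefficient in (2) is not an integer, since integer coefficients and finite energy would force the expansion to be finite. We prove $c(f)<I(f)$ by induction on the coarsest level at which such a coefficient occurs. Put $b=f(1/2)$.

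Suppose that $b\notin\mathbb Z$. With positive probability, $\xi_0+\xi_1$ is smaller than the distance from $b$ to $\mathbb Z$. On that event,
$$
\lfloor2G(1/2)\rfloor+\lfloor2H(1/2)\rfloor=\lfloor\xi_0+\xi_1+b\rfloor+\lfloor\xi_0+\xi_1-b\rfloor=\lfloor b\rfloor+\lfloor-b\rfloor=-1,
$$
so $c(f)\le\kappa-1$ by Lemma A.2. Taking expectations gives $c(f)<I(f)$.

Suppose instead that $b\in\mathbb Z$. Write $f(t)=bT(t)+f_L(2t)+f_R(2t-1)$, with $f_L,f_R\in\mathcal H$ extended by zero. Rounding the two halves separately gives
$$
c(f)\le b^2+2c(f_L)+2c(f_R),\qquad\text{while}\qquad I(f)=b^2+2I(f_L)+2I(f_R).
$$
One of $f_L,f_R$ has a non-integer coefficient one level coarser than $f$ does. The induction hypothesis makes the inequality $c\le I$ strict for that half, and hence for $f$. ∎

**Proof of Corollary 3.5.** Suppose that the chosen set $\Gamma$ satisfies $\Lambda_{k-1}\subset\Gamma\subsetneq\Lambda_k$ for an integer $k\ge0$, where $\Lambda_{-1}=\emptyset$. By Lemma 3.3, the points of $\Lambda_k\setminus\Gamma$ are admissible, and they have energy $k$. By Theorem 3.4, any $f\notin\Lambda$ with $I(f)\le k$ is at distance less than 1 from $\Lambda_{k-1}$, and so is not admissible. The next choice therefore lies in $\Lambda_k\setminus\Gamma$. ∎

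**Proof of Corollary 3.6.** Use Lemma 3.3, and apply Theorem 3.4 to $f/\rho$. ∎

### A.4 Stability

Random founders only approximate lattice points, and neighboring lattice points are exactly one unit apart. The next two lemmas show that the greedy construction survives these perturbations.

**Lemma A.4 (Near-optimal choices are near the lattice).** *For every integer $k\ge0$ and every $\varepsilon>0$ there is a $\delta>0$ with the following property. If $f\in\mathcal S_{k+\delta}$ is at distance at least $1-\delta$ from every point of $\Lambda_{k-1}$, then $f$ is within $\varepsilon$ of $\Lambda_k\setminus\Lambda_{k-1}$.*

*Proof.* Otherwise, compactness gives an $f\in\mathcal S_k$ at distance at least 1 from $\Lambda_{k-1}$ and at least $\varepsilon$ from $\Lambda_k\setminus\Lambda_{k-1}$. Such an $f$ is not in $\Lambda$. Theorem 3.4 then gives a $g\in\Lambda$ with $\|f-g\|<1$ and $I(g)<k$. This $g$ lies in $\Lambda_{k-1}$, a contradiction. ∎

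**Lemma A.5 (Ties can be broken cheaply).** *Let $g\in\Lambda$, let $\Gamma\subset\Lambda\setminus\{g\}$ be finite, and let $\delta>0$. There is an $f\in\mathcal H$ with $I(f)<I(g)+\delta$ and $\|f-\tilde g\|>1$ for all $\tilde g\in\Gamma$.*

*Proof.* For each $\tilde g\in\Gamma$, choose a point $t\in(0,1)$ at which $|g-\tilde g|\ge1$. Let $L>0$ be a common Lipschitz constant of the functions $g-\tilde g$. Take $\eta$ so small that the intervals $[t-2\eta,t+2\eta]$ around the distinct chosen points are disjoint and lie in $[0,1]$.

On each such interval, let $w$ interpolate linearly the values $0,\ 2L\eta,\ -2L\eta,\ 0$ at $t-2\eta,\ t-\eta,\ t+\eta,\ t+2\eta$. Let $w=0$ elsewhere. At one of the points $t\pm\eta$ we have $|g+w-\tilde g|\ge1+L\eta$. Since $I(w)=O(\eta)$, we have $I(g+w)\to I(g)$ as $\eta\to0$. Take $f=g+w$ with $\eta$ small. ∎

## B Proofs for the State Count

### B.1 Reduction to Brownian Bridges

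Assumption 4.3 gives $r^2=O(\log K)$, and hence $(\log K)/n\to0$ and $r/\sqrt n\to0$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2nx^2}$ the probability that an empirical distribution function is farther than $x$ from the truth. So all $K$ of them are simultaneously within $o_P(1)$ of their true distribution functions. With high probability, every test between different true states then rejects, in either variant of the algorithm. On that event, the algorithm runs separately on each true state. By Assumption 4.2, and since $m$ is fixed, **it suffices to treat $m=1$**, and we do so from now on.

Komlós, Major and Tusnády (1975) give absolute constants $C_1,C_2,C_3>0$ and a coupling of $U_i$ with a Brownian bridge $B_i$ such that, for all $x>0$,
$$
\mathbb P\Bigl(\sup_t\bigl|\sqrt n\,(U_i(t)-t)-B_i(t)\bigr|>\frac{C_1\log n+x}{\sqrt n}\Bigr)\le C_2e^{-C_3x}.
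$$
Take these couplings independent across $i$, and put $Z_i=B_i/r$. With $x=2\log K/C_3$, a union bound and Assumption 4.3 give
$$
\max_{i\le K}\|Y_i-Z_i\|\to0\quad\text{in probability}. \tag{5}
$$

We use two standard facts about a Brownian bridge $B$. For $f\in\mathcal H$ and $x>0$, the Cameron–Martin formula and Jensen's inequality give
$$
\mathbb P(\|B-f\|\le x)\ge e^{-\frac12\int f'^2}\,\mathbb P(\|B\|\le x).
$$
For a Borel set $A$ and $\theta\ge0$, the isoperimetric inequality of Borell (1975) gives
$$
\mathbb P\bigl(B\in A+\{f\in\mathcal H:\textstyle\int f'^2\le\theta^2\}\bigr)\ge\Phi\bigl(\Phi^{-1}(\mathbb P(B\in A))+\theta\bigr),
$$
where $\Phi$ is the standard normal distribution function.

Fix $\eta>0$. Since $r$ is bounded away from zero, $\mathbb P(\|B\|\le\eta r)\ge c_\eta$ for some $c_\eta>0$. The first fact yields
$$
\mathbb P(\|Z_i-f\|\le\eta)\ge c_\eta\,e^{-2r^2I(f)}. \tag{6}
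$$
The second, with $A$ the ball of radius $\eta r$ and $\theta=2r\sqrt u$, yields
$$
\mathbb P\bigl(\operatorname{dist}(Z_i,\mathcal S_u)>\eta\bigr)\le e^{-(2-o(1))r^2u}\qquad\text{as }r^2u\to\infty. \tag{7}
$$

**Lemma B.1 (Where the fluctuations lie).** *Suppose that $r\to\infty$. Fix $u,\delta,\eta>0$ and $f\in\mathcal H$. Each of the following holds with high probability.*

*(a) Every $Y_i$ with $i\le\min(K,e^{2r^2u})$ is within $\eta$ of $\mathcal S_{u+\delta}$.*

*(b) If $M=M_K\le K$ and $Me^{-2r^2(I(f)+\delta)}\to\infty$, then at least $Me^{-2r^2(I(f)+\delta)}$ of $Y_1,\dots,Y_M$ are within $\eta$ of $f$.*

*(c) At most $Ke^{-2r^2(u-\delta)}$ of the $Y_i$ are farther than $\eta$ from $\mathcal S_u$.*

*Proof.* By (5), it suffices to prove these statements for the $Z_i$, with $\eta/2$ in place of $\eta$. Part (a) follows from (7) and a union bound. Part (c) follows from (7) and Markov's inequality. In (b), the count is binomial, and by (6) its mean exceeds the stated bound by a factor tending to infinity. Chebyshev's inequality completes the proof. ∎

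### B.2 Shrinking Level

**Proof of Theorem 4.4.** Here $r\to\infty$ and $s_K\to s$. We will use the following consequence of Theorem 3.4 and compactness:

> $(*)$ If $k\ge0$ is an integer and $u<k+1$, there is an $\eta>0$ such that the balls of radius $1-2\eta$ about the points of $\Lambda_k$ cover $\mathcal S_u$.

**The founders follow the lattice.** We prove the following statement by induction on $j=0,\dots,V(s)$. With high probability there are at least $j$ founders, and the fluctuations of the first $j$ are within $o_P(1)$ of distinct lattice points $g_1,\dots,g_j$, whose energies are, in order, the $j$ smallest energies in $\Lambda$ counted with multiplicity. The case $j=0$ is empty.

Assume the statement for some $j<V(s)$. Let $k$ be the $(j+1)$-th smallest energy, so $k<s$. With high probability, the random set $\Gamma=\{g_1,\dots,g_j\}$ satisfies $\Lambda_{k-1}\subset\Gamma\subsetneq\Lambda_k$.

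Fix $\delta>0$ with $k+3\delta<s$. For each $g\in\Lambda_k$, Lemma A.5 gives an $f_g$ with $I(f_g)<k+\delta$ which is at distance greater than 1 from all other points of $\Lambda_k$. Choose $\eta>0$ so that all of these finitely many distances are at least $1+2\eta$.

Let $M=\lfloor e^{2r^2(k+2\delta)}\rfloor$, which is eventually at most $K$. By Lemma B.1(b), with high probability each $f_g$ is within $\eta$ of one of $Y_1,\dots,Y_M$. For $g\in\Lambda_k\setminus\Gamma$, that fluctuation is, with high probability, at distance greater than 1 from each of the first $j$ founders. Its cluster belongs to none of the first $j$ states. Hence a $(j+1)$-th founder exists, with index at most $M$.

By Lemma B.1(a), with high probability this founder is within $\delta$ of some $f\in\mathcal S_{k+3\delta}$. The founder is more than one unit from all earlier founders, so with high probability $f$ is at distance at least $1-2\delta$ from $\Gamma$, and hence from $\Lambda_{k-1}$.

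Since $\delta$ can be taken arbitrarily small, Lemma A.4 shows that the new founder is within $o_P(1)$ of a point $g_{j+1}$ of energy $k$. With high probability $g_{j+1}\notin\Gamma$, because founders are more than one unit apart. This completes the induction.

**There are no further founders.** Choose $u$ with $s<u<\lfloor s\rfloor+1$, and take $\eta$ from $(*)$ with $k=\lfloor s\rfloor$. By Lemma B.1(a), with high probability all $K$ fluctuations are within $\eta$ of $\mathcal S_u$. Each is then within $1-\eta$ of $\Lambda_s$, and so, with high probability, within one unit of one of the first $V(s)$ founders. No further state is created. This proves parts 1 and 2.

**Sizes.** Let $g\in\Lambda_s$ have energy $k$, and fix $\delta\in(0,1/2)$ with $k+2\delta<s$.

By Lemma A.5, there are $\eta>0$ and $f\in\mathcal H$ with $I(f)<k+\delta$, such that $f$ is at distance at least $1+2\eta$ from all other points of $\Lambda_s$. With high probability, every cluster within $\eta$ of $f$ is more than one unit from all founders other than that of state $g$, and so belongs to state $g$. By Lemma B.1(b), there are at least $Ke^{-2r^2(k+2\delta)}$ such clusters.

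For the upper bound, the case $k=0$ is trivial, so let $k\ge1$. Every member of state $g$ was rejected against the founders labelled by $\Lambda_{k-1}$, since those states were created earlier. Take $\eta$ from $(*)$ for the covering of $\mathcal S_{k-\delta}$ by balls about $\Lambda_{k-1}$. With high probability, all members of state $g$ are then farther than $\eta$ from $\mathcal S_{k-\delta}$. By Lemma B.1(c), there are at most $Ke^{-2r^2(k-2\delta)}$ of them.

Since $e^{2r^2}=K^{1/s_K}$ and $\delta$ is arbitrarily small, part 3 follows. ∎

**Proof of Corollary 5.1.** Assumption 4.3 holds, and $s_K\to1/(2\gamma)$. If $\gamma>1/2$, apply Theorem 4.4 with $V(s)=1$.

If $\gamma<1/2$, choose $s'$ with $1<s'<\min(2,1/(2\gamma))$. Apply Theorem 4.4 to the first $\lfloor e^{2r^2s'}\rfloor$ clusters of one true state. With high probability they already form three estimated states, and the rule never merges states once they are founded. ∎

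### B.3 Fixed Level

**Proof of Theorem 4.5.** Fix $\eta\in(0,1/4)$.

**Upper bound.** Let $u=(1+\eta)s_K$, so that $2r^2u=(1+\eta)\log K$. By (5), (7) and a union bound, with high probability every $Y_i$ is within $2\eta$ of $\mathcal S_u$.

Put $\rho=1/2-2\eta$. By Corollary 3.6, every $Y_i$ is then at distance less than $1/2$ from a point of $\rho\Lambda_{u/\rho^2}$. Founders are more than one unit apart, so no two of them share such a point. Hence $\widehat m\le V(u/\rho^2)$, and by Lemma 3.3,
$$
\log\widehat m\le(1+o(1))\,\frac{\pi\sqrt{1+\eta}}{1/2-2\eta}\,\sqrt{s_K}.
$$

**Lower bound.** Call the *center* of a state the fluctuation of its founder or, in the pooled variant, the average fluctuation of its current members. When a cluster is tested against a pool of $l$ clusters, the critical distance is $\sqrt{(l+1)/(2l)}\le1$. In both variants, therefore, a cluster at distance greater than 1 from all current centers founds a new state.

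Let $u=(1-\eta)s_K$, $\rho=2+5\eta$ and $\mathcal N=\rho\Lambda_{u/\rho^2}$. By Corollary 3.6, $\mathcal N\subset\mathcal S_u$, and each center is within $1+2\eta$ of at most one point of $\mathcal N$.

Just before cluster $i$ is processed, choose a point $f_i\in\mathcal N$ using only the earlier clusters. If there are fewer than $|\mathcal N|$ states, choose it at distance greater than $1+2\eta$ from all centers. Otherwise choose it arbitrarily. Call step $i$ a *success* if $\|Z_i-f_i\|\le\eta$.

The bridge $Z_i$ is independent of the earlier clusters and bridges. By (6), the conditional probability of a success is at least
$$
c_\eta e^{-2r^2u}=c_\eta K^{-1+\eta}.
$$
The number of successes thus stochastically dominates a binomial variable with mean $c_\eta K^\eta$. Since $|\mathcal N|=\exp(O(\sqrt{\log K}))$, with high probability there are at least $|\mathcal N|$ successes.

On the event that the maximum in (5) is at most $\eta$, every success founds a new state until there are $|\mathcal N|$ states. Hence, with high probability,
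$$
\log\widehat m\ge\log V(u/\rho^2)=(1+o(1))\,\frac{\pi\sqrt{1-\eta}}{2+5\eta}\,\sqrt{s_K}.
$$
Taking $\eta$ small enough gives both bounds of the theorem. ∎
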